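# Reasoning about Evolving Logic Programs in Polynomial and Exponential Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eiter, Fink, Sabbatini and Tompits introduced a branching-time logic for knowledge bases that evolve by logic program updates. For regular propositional frames with an incremental compilation and a local belief operator, their main theorem states a double exponential space bound. We give sharp bounds for the propositional setting. Under the update answer set semantics, if every program is a possible event and is inserted unconditionally, reasoning is PSPACE-complete, even when events may introduce new atoms. Over a finite alphabet given in the input, allowing at most $m$ rules per event makes the problem EXPSPACE-complete, for every fixed $m\ge1$. The EXPSPACE upper bound extends to every contracting belief operator decidable in polynomial space, combined with any policy that runs in exponential space on its own memory, the current beliefs and the current event. Locality alone does not yield the double exponential bound: the problem is undecidable without a restriction on the policy, and 3-EXPSPACE-complete with ours.

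**Keywords:** logic program updates, answer sets, evolution frames, temporal reasoning, computational complexity

## 1 Introduction

A logic program that receives a stream of updates should often keep some property whatever the updates are. Eiter, Fink, Sabbatini and Tompits [5] formalized such requirements. An *evolution frame* specifies the possible events, a policy that compiles them into a sequence of programs, and a belief operator for such sequences. Requirements are written in EKBL, a version of CTL whose atomic formulas are rules. The problem TempEvo asks whether a formula holds at a knowledge state of a frame.

The main theorem of [5], Theorem 8, concerns regular propositional frames. (Definitions follow in Section 2. All references to [5] are to its arXiv version.) It states that TempEvo is

1. 2-EXPSPACE-complete if the compilation is incremental and the belief operator is $k$-local, with $k$ polynomial;
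2. EXPSPACE-complete if the frame is contracting and $c$-bounded, with $c$ polynomial and a space bound on the policy;
3. PSPACE-complete if, in addition to 2, all compiled rules come from a set of polynomial size.

**Problem addressed.** Part 1 is the case of update programs proper, where every update stays in the sequence and can have effects much later. Its lower bound uses a belief operator designed for the reduction. It therefore does not determine the cost of reasoning under an actual update semantics. Moreover, the first frame modelled in [5, Section 4], in which every program is an event, is not regular and falls under none of the three parts.

**Main results.** All frames below are propositional, and all belief operators are decidable in polynomial space.

**(1)** Under the update answer set semantics, with arbitrary programs as events and unconditional insertion, TempEvo is PSPACE-complete (Theorem 1). This frame has doubly exponentially many belief sets, so the bound does not come from storing a quotient state. We show instead that the truth of a formula is witnessed by linearly many interpretations. The result also holds over an infinite alphabet (Theorem 2).

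**(2)** TempEvo is in EXPSPACE whenever the belief operator is contracting and the policy is implemented by an exponential-space controller that sees its own memory, the current beliefs and the current event (Theorem 3). The two operators identified as local in [5], those of update answer sets and of dynamic stable models, are contracting. For these operators and policies, this lowers the bound of Part 1 by one exponential.

**(3)** The EXPSPACE bound is attained in the simplest instances of Part 1. For every fixed $m\ge1$, TempEvo is EXPSPACE-complete under the update answer set semantics with unconditional insertion, when the events are all programs of at most $m$ rules over a given finite alphabet (Theorem 4). The initial knowledge base may be empty. Thus restricting the size of updates makes reasoning strictly harder.

**(4)** Part 1 does not hold as stated: under its hypotheses, TempEvo is undecidable. With the controllers of (2), and polynomial locality in place of contraction, it is 3-EXPSPACE-complete (Theorem 5). So neither hypothesis in (2) can be dropped.

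Section 2 fixes notation. Section 3 describes the knowledge states of update programs up to equivalence, and Section 4 proves the complexity results. Section 5 discusses related work and open questions.

## 2 Preliminaries

Unless stated otherwise, $\mathcal A$ is a finite nonempty set of propositional atoms. We write $\mathit{Lit}$ for the set of literals $a,\neg a$ with $a\in\mathcal A$, and $\neg L$ for the complement of a literal $L$. A *rule* $r$ has the form
$$H(r)\leftarrow B^+(r),\ \mathit{not}\,B^-(r),$$
where $B^+(r)$ and $B^-(r)$ are sets of literals. The head $H(r)$ is a literal or is absent. In the latter case $r$ is a *constraint*, and its body is nonempty. There are $2^{O(|\mathcal A|)}$ rules. A *program* is a finite set of rules.

An *interpretation* is a consistent set $S$ of literals. It is *total* if it contains $a$ or $\neg a$ for every atom $a$. A rule $r$ *applies to* $S$ if $B^+(r)\subseteq S$ and $B^-(r)\cap S=\emptyset$. If $r$ applies to $S$ and has no head in $S$, then $S$ *violates* $r$. Otherwise $S$ *satisfies* $r$. We write $\mathit{Mod}(P)$ for the set of interpretations that satisfy all rules of $P$.

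Call $S$ *founded* in $P$ if its elements can be listed as $L_1,\dots,L_k$ so that each $L_i$ is the head of a rule $r\in P$ that applies to $S$ and has $B^+(r)\subseteq\{L_1,\dots,L_{i-1}\}$. The consistent answer sets of $P$ [6] are exactly the members of $\mathit{Mod}(P)$ that are founded in $P$.

### 2.1 Update answer sets

An *update program* is a sequence $\mathbf P=(P_0,\dots,P_t)$ of programs, and $+$ denotes concatenation. As in [4], occurrences of a rule in different components count as different rules.

A rule $r\in P_i$ is *rejected* with respect to $S$ if it applies to $S$ and, for some $j>i$, an unrejected rule of $P_j$ with head $\neg H(r)$ applies to $S$. The interpretation $S$ is an *answer set* of $\mathbf P$ if it is an answer set of the rules unrejected with respect to $S$. The set $\mathit{Bel}_E(\mathbf P)$ consists of the rules satisfied by all answer sets of $\mathbf P$.

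In general, a *belief operator* $\mathit{Bel}$ maps update programs to sets of rules. We use two properties from [5].

- Sequences $\mathbf P,\mathbf P'$ are *$k$-equivalent* if $\mathit{Bel}(\mathbf P+\mathbf Q)=\mathit{Bel}(\mathbf P'+\mathbf Q)$ for all sequences $\mathbf Q$ of at most $k$ programs, including the empty sequence. They are *strongly equivalent* if this holds for every $k$. The operator is *$k$-local* if $k$-equivalence implies strong equivalence.
- The operator is *contracting* if its value is unchanged by deleting an empty component, and by deleting an occurrence of a rule that recurs in a later component.

The operator $\mathit{Bel}_E$ is 1-local [5, Theorem 4].

### 2.2 Evolution frames

An *evolution frame* $\mathcal F=\langle\mathcal A,\mathcal{EC},\mathcal{AC},\Pi,\rho,\mathit{Bel}\rangle$ has a nonempty class $\mathcal{EC}$ of programs, called *events*, and a set $\mathcal{AC}$ of commands. A *knowledge state* $s=\langle \mathit{KB};E_1,\dots,E_t\rangle$ consists of a program and a sequence of events. Its *successors* are the states $s+E$ with $E\in\mathcal{EC}$.

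The policy $\Pi$ selects a set of commands, and the realization $\rho$ turns this set into an update program. Together they define the *compilation*
$$\mathit{comp}(\langle \mathit{KB}\rangle)=\rho(\langle \mathit{KB}\rangle,\emptyset),\qquad \mathit{comp}(s+E)=\rho(s,\Pi(s,E)).$$
We put $\mathit{Bel}(s)=\mathit{Bel}(\mathit{comp}(s))$. We specify frames directly by $\mathit{comp}$, since $\Pi(s,E)$ can always be taken to be one command naming $E$.

The compilation is *incremental* if it starts with one program and each event appends one program. The frame is *$c$-bounded* if $\Pi$ and $\rho$ depend on $s$ only through $\mathit{Bel}(s)$ and the last $c$ events.

A frame is *regular* if the following hold:

- $\mathcal{EC}$, $\mathit{Bel}$, $\Pi$ and $\rho$ are computable in polynomial space, $\rho$ with polynomial output;
- events and compiled rules have size polynomial in the size of the frame;
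- belief sets are determined by their rules of polynomial length.

It is *strongly regular* if the computations take polynomial time.

**Definition 1.** For $m\in\{1,2,\dots\}\cup\{\infty\}$, the *plain frame* $\mathcal F_m$ over $\mathcal A$ has all programs of at most $m$ rules as events. Its belief operator is $\mathit{Bel}_E$, and $\mathit{comp}(\langle \mathit{KB};E_1,\dots,E_t\rangle)=(\mathit{KB},E_1,\dots,E_t)$.

The frame $\mathcal F_\infty$ is the frame $\mathit{EF}_\lhd$ of [5, Section 4.1]. For fixed finite $m$, the frame $\mathcal F_m$ is regular and incremental, with a 1-local operator.

### 2.3 The language EKBL

Formulas are built from rules by $\wedge$, negation $\sim$, and the operators $\mathsf{EX}\varphi$, $\mathsf{AX}\varphi$, $\mathsf E(\varphi\,\mathsf U\,\psi)$ and $\mathsf A(\varphi\,\mathsf U\,\psi)$. A rule is true at $s$ if it belongs to $\mathit{Bel}(s)$. The operators have their CTL meaning over the successor relation. The other Boolean connectives and $\mathsf{EF},\mathsf{AF},\mathsf{EG},\mathsf{AG}$ are the usual abbreviations. A formula is *simple* if these four are its only temporal operators. Formulas are written as strings, without sharing of subformulas.

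TempEvo asks whether $\mathcal F,s\models\varphi$. The input lists the atoms and gives the other components of $\mathcal F$ as algorithms. Its size is denoted by $N$. The exponents in all resource bounds are fixed for each class of instances. We always assume that $r\in \mathit{Bel}(\mathbf P)$ is decidable in space polynomial in the sizes of $r$, $\mathbf P$ and $\mathcal F$.

## 3 Knowledge-State Equivalence in Plain Frames

### 3.1 Viable interpretations

We begin with a variant of the characterizations in [4, Theorems 4 and 5].

**Lemma 1.** *An interpretation $S$ is an answer set of $\mathbf P=(P_0,\dots,P_t)$ iff*

- **(O)** *every $r\in P_i$ violated by $S$ is overruled, that is, for some $j>i$ a rule $r'\in P_j$ applies to $S$ and has $H(r')=\neg H(r)\in S$; and*
- **(F)** *$S$ is founded in $P_0\cup\dots\cup P_t$.*

*Proof. Only-if part.* Condition (F) is immediate. Since $S$ satisfies all unrejected rules, a violated rule is rejected. The rule rejecting it is unrejected and applies to $S$, so its head lies in $S$.

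*If part.* We show by downward induction on $i$ that $r\in P_i$ is rejected iff $S$ violates it. If $r$ is violated, the later rule given by (O) is satisfied, hence unrejected, and it rejects $r$. If $r$ is rejected by a later $r'$, then $r'$ is satisfied and applies to $S$. Thus $\neg H(r)\in S$, and $S$ violates $r$.

So the unrejected rules are exactly those satisfied by $S$. They include all rules used in (F). ∎

**Definition 2.** A rule $r$ *kills* $S$ if it applies to $S$ and either $r$ is a constraint or $S$ contains neither $H(r)$ nor $\neg H(r)$. An interpretation is *viable* for $\mathbf P$ if no rule of $\mathbf P$ kills it. We write $X(\mathbf P)$ for the set of viable interpretations and $Y(\mathbf P)$ for the set of answer sets. For a knowledge state, $X(s)$ and $Y(s)$ refer to $\mathit{comp}(s)$.

A pair $(X,Y)$ of sets of interpretations is *admissible* if every member of $Y$ is an inclusion-minimal member of $X$, and $\emptyset\in X$ implies $\emptyset\in Y$.

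*Example 1.* Over $\{a\}$, the fact $a\leftarrow$ kills $\emptyset$. The interpretation $\{\neg a\}$ violates this fact but stays viable. It becomes the answer set after the update $\neg a\leftarrow$.

**Lemma 2.** *Let $\mathbf P$ be an update program and $E$ a program.*

1. *The pair $(X(\mathbf P),Y(\mathbf P))$ is admissible, and $X(\mathbf P+E)\subseteq X(\mathbf P)$.*
2. *$Y(\mathbf P)\cap \mathit{Mod}(E)\subseteq Y(\mathbf P+E)\subseteq \mathit{Mod}(E)$.*
3. *If $E$ consists of constraints, appending it intersects both $X(\mathbf P)$ and $Y(\mathbf P)$ with $\mathit{Mod}(E)$.*
4. *$\mathit{Bel}_E$ is contracting (as noted in [5]).*

*Proof.* A rule that kills $S$ is violated and cannot be overruled, so answer sets are viable. If $\emptyset$ is viable, then no rule applies to it, and it is an answer set.

Let $S$ be an answer set and $S'\subsetneq S$. In a list witnessing (F), take the first literal $L\notin S'$. Its rule applies to $S'$, and $\neg L\notin S'$ because $S$ is consistent. This rule kills $S'$. Hence the pair is admissible. The remaining assertions follow directly from Definition 2 and conditions (O) and (F). ∎

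Part 1 of Lemma 2 is the only restriction on what updates can achieve. Let $\beta(S)$ denote the body "$S,\ \mathit{not}\,(\mathit{Lit}\setminus S)$". A rule with this body applies to $S$ and to no other interpretation.

**Lemma 3.** *Let $(X',Y')$ be admissible, with $X'\subseteq X(\mathbf P)$. There is a program $E$ such that appending $E$ to $\mathbf P$, at once or split into several successive programs, yields the pair $(X',Y')$.*

*Proof.* Let $E$ contain the following rules:

- for each $S\notin X'$, the constraint $\leftarrow\beta(S)$;
- for each $S\in X'\setminus Y'$, one rule $\neg L\leftarrow\beta(S)$ with $L\in S$ (here $S\neq\emptyset$ by admissibility);
- for each $S\in Y'$ and each $L\in S$, the rule $L\leftarrow \mathit{not}\,(\mathit{Lit}\setminus S)$.

A rule of the third kind applies exactly to the subsets of its $S$, and $S$ is minimal in $X'$. Hence the only rules of $E$ that apply to a member of $X'$ are those introduced for that member. They do not kill it. So the new set of viable interpretations is $X'$.

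Each $S\in X'\setminus Y'$ violates its rule, and no later rule overrules it. Each $S\in Y'$ satisfies $E$ and is founded in $E$. If such an $S$ violates a rule of $\mathbf P$, then by viability this rule has head $\neg L$ for some $L\in S$, and the new rule for $L$ overrules it. By Lemma 1, the new set of answer sets is $Y'$. ∎

Let $\mathcal K$ be the Kripke structure whose nodes are the admissible pairs, with an edge from $(X,Y)$ to $(X',Y')$ iff $X'\subseteq X$. A rule is true at $(X,Y)$ iff every member of $Y$ satisfies it. The edge relation is reflexive and transitive. Therefore, in $\mathcal K$,
$$\mathsf A(\varphi\,\mathsf U\,\psi)\equiv\psi,\qquad \mathsf E(\varphi\,\mathsf U\,\psi)\equiv\psi\vee(\varphi\wedge\mathsf{EX}\psi).\tag{1}$$

**Proposition 1.** *Suppose that $m=\infty$ or that $\varphi$ is simple. Then $\mathcal F_m,s\models\varphi$ iff $\mathcal K,(X(s),Y(s))\models\varphi$.*

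*Proof.* For $m=\infty$, Lemmas 2 and 3 show that $s\mapsto(X(s),Y(s))$ is a bisimulation.

For finite $m$, they show that the pairs of the states reachable from $s$ are exactly the successors of the pair of $s$. This settles $\mathsf{EF}$ in an induction on $\varphi$. The path of empty events keeps the pair fixed, so $\mathsf{AF}\psi$ is equivalent to $\psi$ on both sides. The operators $\mathsf{AG}$ and $\mathsf{EG}$ are duals of these. ∎

For a rule body $C$, define
$$\mathit{live}(C)=\mathsf{EF}{\sim}(\leftarrow C).$$
Every pair $(\{S\},\{S\})$ is admissible. So $\mathit{live}(C)$ says, in $\mathcal K$ and in every plain frame, that $C$ is true in some viable interpretation.

### 3.2 Small witnesses

A node of $\mathcal K$ may take exponential space to write down, but a formula depends on very little of it. The next lemma adapts the idea of *coherence* from team semantics [3, 8].

For a node $p=(X,Y)$ and $X'\subseteq X$, put $p|X'=(X',Y\cap X')$. This pair is admissible. Call $Z\subseteq X$ a *witness* for $\varphi$ at $p$ if $\varphi$ has the same truth value at $p$ and at $p|X'$ whenever $Z\subseteq X'\subseteq X$. Let $\ell(\varphi)$ be the number of occurrences of atomic formulas in $\varphi$.

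**Lemma 4.** *At every node of $\mathcal K$, every formula $\varphi$ has a witness of size at most $\ell(\varphi)$.*

*Proof.* We use induction on $\varphi$.

*Induction Base.* If a rule is true at $p$, take $Z=\emptyset$. If it is false, let $Z$ consist of one member of $Y$ that violates it.

*Induction Step.* Negation preserves witnesses, and for a conjunction we take the union of two witnesses. By duality and (1), only two cases remain.

Let $\varphi=\mathsf{EX}\psi$. If $\varphi$ is false at $p$, take $Z=\emptyset$, since every successor of $p|X'$ is a successor of $p$. Otherwise choose a successor $q$ of $p$ satisfying $\psi$, and a witness $Z$ for $\psi$ at $q$ of size at most $\ell(\psi)$. Then $q|Z$ satisfies $\psi$ and is a successor of every $p|X'$ with $Z\subseteq X'$.

Let $\varphi=\mathsf E(\psi_1\,\mathsf U\,\psi_2)$. We use (1) and the truth values at $p$. At least one of the following cases applies.

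- If $\psi_2$ is true, take a witness for $\psi_2$.
- If $\psi_1$ and $\psi_2$ are false, take the union of witnesses for both.
- If $\psi_1$ and $\mathsf{EX}\psi_2$ are true, take the union of witnesses for both.
- If $\mathsf{EX}\psi_2$ is false, take $\emptyset$. Then $\mathsf{EX}\psi_2$ is false at every $p|X'$, and by reflexivity so is $\psi_2$.

In each case the size is at most $\ell(\psi_1)+\ell(\psi_2)$. ∎

## 4 Complexity

Table 1 collects the results of this section. Controlled frames are defined in Section 4.2.

**Table 1.** Complexity of TempEvo for propositional frames.

| Frames | Complexity |
|---|---|
| $\mathcal F_\infty$, finite or infinite alphabet | PSPACE-complete |
| $\mathcal F_m$, fixed finite $m$, simple formulas | PSPACE-complete |
| $\mathcal F_m$, fixed finite $m$ | EXPSPACE-complete |
| exponentially controlled, contracting | EXPSPACE-complete |
| exponentially controlled, $k$-local with $k$ polynomial | 3-EXPSPACE-complete |
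| strongly regular, incremental, 1-local | undecidable |

### 4.1 Unrestricted events

**Theorem 1.** *Given $\mathcal A$, $s$ and $\varphi$, deciding $\mathcal F_\infty,s\models\varphi$ is PSPACE-complete. For simple formulas, the same holds for every $\mathcal F_m$. Hardness holds for $s=\langle\emptyset\rangle$.*

*Proof.* By Proposition 1 we may work in $\mathcal K$.

*Membership.* By Lemma 4, $\mathsf{EX}\psi$ holds at $(X,Y)$ iff $\psi$ holds at some admissible pair $(Z,Y')$ with $Z\subseteq X$ and $|Z|\le\ell(\psi)$. We evaluate $\varphi$ recursively, trying all such pairs for $\mathsf{EX}$, and using duality and (1) for the other operators.

Every pair visited, except the initial one, is an explicit list of polynomial size. The initial pair is represented by $s$. Membership in $X(s)$ and in $Y(s)$ is decidable in polynomial time, by Definition 2 and Lemma 1. Atomic formulas at this pair are evaluated by running through all interpretations. The recursion has depth $O(|\varphi|)$ and needs polynomial space per level.

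*Hardness.* We use the encoding of quantified Boolean formulas by "switches", as in [7]. Given $Q_1u_1\cdots Q_nu_n\,\alpha$, take atoms $t_i,f_i$ for $1\le i\le n$. Let $V(X)$ be the set of atoms that belong to some member of $X$. Thus $\mathit{live}(a)$ says that $a\in V(X)$. Put
$$\mathit{sep}=\bigwedge_{a\ne a'}{\sim}\mathit{live}(a,a'),$$
where $a,a'$ range over the atoms.

If $(X,Y)$ satisfies $\mathit{sep}$, so do its successors, and their sets $V$ are exactly the subsets of $V(X)$. Indeed, we may delete the members of $X$ that contain an unwanted atom, and every set $X'$ occurs in the admissible pair $(X',X'\cap\{\emptyset\})$.

Let $\mathit{stage}_i$ say that exactly one of $\mathit{live}(t_j),\mathit{live}(f_j)$ holds for each $j\le i$, and that both hold for each $j>i$. Obtain $\psi_n$ from $\alpha$ by replacing each $u_j$ by $\mathit{live}(t_j)$, and put
$$\psi_{i-1}=\begin{cases}\mathsf{EF}(\mathit{stage}_i\wedge\psi_i)&\text{if }Q_i=\exists,\\ \mathsf{AG}(\mathit{stage}_i\supset\psi_i)&\text{if }Q_i=\forall.\end{cases}$$
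Under $\mathit{sep}$, a move from stage $i-1$ to stage $i$ preserves the values of $u_1,\dots,u_{i-1}$ and can give $u_i$ either value. From the pair of $\langle\emptyset\rangle$ we can reach $X=\{\{a\}\mid a\in\mathcal A\}$, where $\mathit{sep}\wedge\mathit{stage}_0$ holds. So the quantified formula is true iff $\langle\emptyset\rangle$ satisfies the simple formula $\mathsf{EF}(\mathit{sep}\wedge\mathit{stage}_0\wedge\psi_0)$. ∎

The method does not need the number of belief sets to be finite.

**Theorem 2.** *Over a countably infinite propositional alphabet, with all finite programs as events, deciding $\mathcal F_\infty,s\models\varphi$ is PSPACE-complete.*

*Proof.* Let $\mathcal V$ be the set of atoms in $s$ and $\varphi$. For a state $s'$, compute $X(s')$ and $Y(s')$ over a finite alphabet containing $\mathcal V$ and the atoms of $s'$. Then restrict their members to the literals over $\mathcal V$. The resulting *projected pair* $(X,Y)$ does not depend on the finite alphabet chosen. This is because killing depends only on the atoms of the rule concerned, and answer sets contain only heads of rules.

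The projected pair $(X',Y')$ of any successor of $s'$ satisfies $Y'\subseteq X'\subseteq X$. Conversely, let such a pair be given. For each $S\in X'$, choose a viable $\hat S$ that projects to $S$, and a fresh atom $a_S$. The sets $\hat S\cup\{a_S\}$ are viable, nonempty and pairwise incomparable. Together with the subfamily indexed by $Y'$, they form an admissible pair over the enlarged alphabet. Lemma 3 gives a successor whose projected pair is $(X',Y')$.

For rules over $\mathcal V$, the frame is therefore bisimilar to the variant of $\mathcal K$ over $\mathcal V$ that has all pairs $Y\subseteq X$ as nodes. The proof of Lemma 4 uses admissibility only through closure under restriction, so it applies to this variant. Both parts of the proof of Theorem 1 then apply as well. ∎

### 4.2 Controlled evolution frames

We now allow policies and other belief operators.

**Definition 3.** A frame is *$b$-controlled* if it is given together with an algorithm, the *controller*, that maintains a memory string $\mu(s)$ as follows.

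- From $\mathit{KB}$ it computes $\mu(\langle \mathit{KB}\rangle)$ and $\mathit{comp}(\langle \mathit{KB}\rangle)$.
- From $\mu(s)$ and $E$, with $\mathit{Bel}(s)$ as an oracle, it computes $\mu(s+E)$, an update program $\mathbf Q$, and one of two instructions. *Append* means $\mathit{comp}(s+E)=\mathit{comp}(s)+\mathbf Q$. *Replace* means $\mathit{comp}(s+E)=\mathbf Q$.

For states with the initial knowledge base of the input, the number $b$ bounds the sizes of events, memory strings and outputs. It also bounds the work space of the controller and of the test $E\in\mathcal{EC}$. A class of frames is *exponentially controlled* if $b=2^{N^{O(1)}}$.

Plain frames are exponentially controlled, with empty memory. An exponential memory can also hold the last polynomially many events, or any set of rules marked for persistent insertion. A $c$-bounded frame has a controller that stores the last $c$ events and always replaces, provided its policy and realization can be computed from these events and the beliefs within the bound.

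We use the standard space bound for CTL model checking (cf. [9]).

**Lemma 5.** *Suppose that knowledge states are represented by strings of length at most $B$. Suppose also that, from a representation of $s$, one can in space $B$ evaluate atomic formulas and enumerate representations of all the successors of $s$. Then $\varphi$ can be evaluated at a represented state in space polynomial in $B+|\varphi|$.*

*Proof.* Cut off all computations that exceed the space bound or loop. This defines a graph on all strings of length at most $B$, in which only representations are reachable from representations. Each quantified formula, or its negation, asserts the existence of a finite path or of a path leading into a cycle. The nodes of this path must have prescribed truth values for the immediate subformulas. Savitch's algorithm decides this in space $O(B^2)$, with recursive calls for the subformulas. The recursion has depth at most $|\varphi|$. ∎

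**Theorem 3.** *Consider $b$-controlled frames in which $\mathit{Bel}$ is contracting or the controller never appends. If no compilation contains more than $R$ distinct rules, then TempEvo is decidable in space polynomial in $N+b+R$. In particular, it is in EXPSPACE if $b$ is exponential, and in PSPACE if $b$ and $R$ are polynomial.*

*Proof.* Suppose that $\mathit{Bel}$ is contracting. Let $\mathbf P^*$ be the canonical form of [5]: keep only the last occurrence of each rule and delete the empty components, leaving $(\emptyset)$ if nothing remains. Then
$$\mathit{Bel}(\mathbf P^*)=\mathit{Bel}(\mathbf P),\qquad(\mathbf P+\mathbf Q)^*=(\mathbf P^*+\mathbf Q)^*.$$

Represent $s$ by $(\mu(s),\mathit{comp}(s)^*)$, which has size polynomial in $N+b+R$. By the first equation, this suffices to evaluate atomic formulas and to answer the controller's oracle queries. By the second, it also suffices to compute the representation of $s+E$. The representation of the input state is obtained by processing its events in order. Now apply Lemma 5.

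If the controller never appends, use $(\mu(s),\mathit{comp}(s))$, which has size $O(b)$. Finally, one can always take $R=2^{O(N)}$. ∎

The theorem gives the upper bounds of Parts 2 and 3 of [5, Theorem 8] for frames presented by controllers, and it also covers incremental compilations. The proof is unchanged if *not* may occur in rule heads. So it applies to dynamic stable models [1], whose belief operator is contracting [5, Section 6.2].

### 4.3 Events of bounded size

**Theorem 4.** *Fix a finite $m\ge1$. Given $\mathcal A$, $s$ and $\varphi$, deciding $\mathcal F_m,s\models\varphi$ is EXPSPACE-complete. Hardness holds for $s=\langle\emptyset\rangle$.*

Membership follows from Theorem 3. For hardness, the formula alone must force arbitrary updates to simulate a machine. We store the tape in the *set* of answer sets, so that one event can erase only a little of it. The formula inspects the tape along side branches on which every event is forced to consist of constraints.

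**A rewriting problem.** Let $M$ be a deterministic one-tape machine deciding a language in EXPSPACE. We may assume that its head moves at every step and that its accepting state has no transitions. We may also assume that on input $w$ it stays within cells $1,\dots,D-2$, where $D=3\cdot2^n$ and $n$ is polynomial in $|w|$.

Write configurations as words with positions $0,\dots,D-1$ and exactly one *head letter*, which records the state and the scanned symbol. Let $w_0$ be the initial configuration. Transitions become replacements $\theta:ab\to cd$ with one head letter on each side.

Following Wrochna [12, Lemma 2], add letters $l_\theta,r_\theta$ for each $\theta$, and define the symmetric steps
$$ab\ \leftrightarrow\ l_\theta b\ \leftrightarrow\ l_\theta r_\theta\ \leftrightarrow\ c\,r_\theta\ \leftrightarrow\ cd.$$
Each step changes one letter. Let $\Sigma$ be the enlarged alphabet, and let $\approx$ be the equivalence on $\Sigma^D$ generated by these steps.

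**Lemma 6.** *$M$ accepts $w$ iff $w_0\approx u$ for some word $u$ containing an accepting head letter. If $M$ accepts, the steps can be chosen not to change positions $0$ and $D-1$.*

*Proof.* An accepting run is simulated by four steps per transition.

For the converse, decode words as follows. Keep the original letters and replace $l_\theta$ by $a$. Replace $r_\theta$ by $b$ if it immediately follows $l_\theta$, and by $d$ otherwise. The first, second and fourth steps preserve the decoded word, and the third applies $\theta$ or its inverse.

So $w_0$ is connected to an accepting configuration by transitions taken in either direction. Configurations have at most one successor, so the forward runs from two connected configurations meet. An accepting configuration has no successor, and therefore the run from $w_0$ reaches it. ∎

**Storing words.** Let $J=\{0,1,2\}\times\Sigma\times\{1,\dots,2m\}$. The alphabet $\mathcal A$ consists of the atoms $z_j,x_{j,0},\dots,x_{j,n}$ for $j\in J$. Let $o$ be the total interpretation in which all atoms are false.

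Let $\tau_j$ consist of $z_j$ and the negations of all atoms whose index in $J$ differs from $j$. The *track* $T_j$ is the set of total interpretations containing $\tau_j$. We call its members *points* and identify them with the vectors of values of $x_{j,0},\dots,x_{j,n}$.

Points of odd parity are *guards*, and points of even parity are *tokens*. A token of $T_j$ is determined by its *address*, the number with binary digits $x_{j,1},\dots,x_{j,n}$. The token with address $h$ in track $(e,\sigma,p)$ stands for letter $\sigma$ at position $3h+e$. So each letter has $2m$ tokens at each position.

Given a set $Y$ of interpretations, a letter is *possible* at a position if at least one of these tokens is in $Y$. It is *firm* if all of them are. Call $Y$ *legal* if:

- **(L1)** $Y$ contains $o$ and all guards.
- **(L2)** Every position has a firm letter. At positions $0$ and $D-1$, only one letter is possible.
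- **(L3)** If $0<i<D-1$, distinct letters $\sigma,\sigma'$ are possible at $i$, $\lambda$ is possible at $i-1$, and $\lambda'$ is possible at $i+1$, then $\lambda\sigma\leftrightarrow\lambda\sigma'$ or $\sigma\lambda'\leftrightarrow\sigma'\lambda'$.

Let $W(Y)$ be the set of words that have a possible letter at every position.

A *cube* is the set of total interpretations containing a given set of literals. The total interpretations that violate a rule form a cube, possibly empty. If a cube omits $o$, its defining set contains a positive literal. Hence:

> $(\ast)$ A rule satisfied by $o$ is violated by points of at most one track.

**Lemma 7.** *If $Y$ is legal, then $W(Y)$ is nonempty and its words are $\approx$-equivalent. If $Y(s)$ and $Y(s+E)$ are legal and $|E|\le m$, then $W(Y(s))\cap W(Y(s+E))\ne\emptyset$.*

*Proof.* The set $W(Y)$ is nonempty by (L2). Any two of its words are joined within $W(Y)$ by changing one position at a time. By (L2) and (L3), each change is a step.

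For the second claim, Lemma 2(2) and (L1) show that each $r\in E$ is satisfied by $o$ and by all guards. By $(\ast)$, the points violating $r$ form a subcube of a single track. A subcube with at least two points contains two adjacent points, and hence a guard. So at most one token violates $r$.

By Lemma 2(2), at most $m$ tokens of $Y(s)$ are missing from $Y(s+E)$. Every letter that was firm therefore remains possible. A word of firm letters of $Y(s)$ lies in both sets. ∎

**Inspecting the answer sets.** Call a state *total* if all its viable interpretations are total. This property passes to successors, and it is expressed by
$$\mathit{total}=\bigwedge_{a\in\mathcal A}{\sim}\mathit{live}(\mathit{not}\,a,\ \mathit{not}\,\neg a).$$
Define
$$\mathit{root}={\sim}(\leftarrow o),\qquad \mathit{in}_j={\sim}(\leftarrow\tau_j),$$
$$\mathit{one}_{j,g}=\mathit{live}(\tau_j,x_{j,g}),\qquad \mathit{zero}_{j,g}=\mathit{live}(\tau_j,\neg x_{j,g}).$$
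In a total state, $\mathit{root}$ says that $o$ is an answer set, and $\mathit{in}_j$ says that $T_j$ contains an answer set.

Partition $J$ into groups of size $m$. A *round* is a set $J'\times\{g\}$, where $J'$ is a group and $0\le g\le n$. List all rounds as $I_1,\dots,I_K$, and put
$$\mathit{open}_t=\bigwedge_{(j,g)\in I_t}(\mathit{one}_{j,g}\wedge\mathit{zero}_{j,g}),\qquad \mathit{fixed}_t=\mathit{root}\wedge\bigwedge_{(j,g)\in I_t}(\mathit{one}_{j,g}\equiv{\sim}\mathit{zero}_{j,g}).$$

Let $\Phi$ be a Boolean formula in the variables $x_{j,g}$ and further variables $y_j$. Obtain $\chi_{K+1}$ from $\Phi$ by substituting $\mathit{one}_{j,g}$ for $x_{j,g}$ and $\mathit{in}_j$ for $y_j$. Set
$$\chi_t=\mathit{open}_t\wedge\mathsf{AX}(\mathit{fixed}_t\supset\chi_{t+1}),\qquad[\Phi]=\mathit{root}\wedge\chi_1.$$
The size of $[\Phi]$ is polynomial in $n+|\Phi|$.

A *selection* is a tuple $(v_j)_{j\in J}$ with $v_j\in T_j$. It *satisfies $\Phi$ in $Y$* if $\Phi$ is true when $x_{j,g}$ takes its value in $v_j$ and $y_j$ takes the truth value of "$v_j\in Y$".

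**Lemma 8.** *A total state $s$ of $\mathcal F_m$ satisfies $[\Phi]$ iff $o\in Y(s)$, all points are viable at $s$, and every selection satisfies $\Phi$ in $Y(s)$.*

*Proof. Only-if part.* The conjunct $\mathit{root}$ gives $o\in Y(s)$. Fix a selection $(v_j)$. Let $E_t$ consist of the $m$ constraints $\leftarrow\tau_j,L_{j,g}$ for $(j,g)\in I_t$, where $L_{j,g}$ is the literal on $x_{j,g}$ that is false in $v_j$. Put $s_0=s$ and $s_t=s_{t-1}+E_t$. By Lemma 2(3), $o$ remains an answer set throughout.

Suppose that $s_{t-1}\models\chi_t$. By $\mathit{open}_t$, for each $(j,g)\in I_t$ the track $T_j$ has a viable point that agrees with $v_j$ at coordinate $g$. Exactly the viable points of $T_j$ with this property survive $E_t$. So $s_t$ satisfies $\mathit{fixed}_t$, and hence $\chi_{t+1}$. By induction, $s_K\models\chi_{K+1}$.

Each track has a viable point after its last round, and later rounds do not affect it. This point agrees with $v_j$ at every coordinate. So $v_j$ is viable at $s$ and is the only viable point of $T_j$ at $s_K$. By Lemma 2(3), $v_j\in Y(s_K)$ iff $v_j\in Y(s)$. Thus $\chi_{K+1}$ says at $s_K$ that the selection satisfies $\Phi$ in $Y(s)$.

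*If part.* Call a state a *$t$-probe* if both of the following hold:

- it arises from $s$ by events that consist of constraints;
- the viable part of each $T_j$ is a nonempty subcube in which exactly the coordinates $g$ with $(j,g)\in I_1\cup\dots\cup I_t$ are fixed.

The state $s$ is a $0$-probe. We show by downward induction that every $t$-probe satisfies $\chi_{t+1}$. For $t=K$, the viable points form a selection, and the claim follows from the hypothesis and Lemma 2(3).

Let $s'$ be a $(t-1)$-probe. It satisfies $\mathit{open}_t$. Suppose that $s'+E\models\mathit{fixed}_t$. Then each of the $m$ tracks in round $t$ has lost a viable point. Only constraints kill total interpretations. By $\mathit{root}$ and Lemma 2(2), $o$ satisfies $E$, so by $(\ast)$ each constraint in $E$ affects at most one track. Since $|E|\le m$, the event consists of exactly one constraint for each of these tracks.

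For $(j,g)\in I_t$, the points newly killed in $T_j$ form a subcube of its previously viable part. This subcube contains one of the two halves determined by coordinate $g$, and it is not the whole part. It therefore equals that half. So $s'+E$ is a $t$-probe and satisfies $\chi_{t+1}$. Hence $s'\models\chi_t$. ∎

*Proof of Theorem 4, Hardness.* We construct three Boolean formulas.

The formula $\Phi_{\rm legal}$ is satisfied in $Y$ by all selections iff $Y$ contains all guards and meets (L2) and (L3). It is the conjunction of the following implications.

- If $v_j$ has odd parity, then $y_j$ holds.
- If the points selected in all tracks $(e,\cdot,\cdot)$ are tokens of one position, then their $y$-variables meet (L2) at that position.
- If all selected points are tokens of three consecutive positions, then the $y$-variables meet (L3) at the middle position.

Three consecutive positions have different residues modulo 3, so one selection can contain all their tokens. The premises involve only parity, equality, successor and comparison with constants on $O(n)$ bits. These have Boolean formulas of polynomial size. The conclusions involve a constant number of $y$-variables and, for (L2), a test for the end positions.

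The formula $\Phi_{\rm init}$ says that $y_j$ is false whenever $v_j$ is a token for a letter other than the letter of $w_0$ at that position. It has polynomial size, because $w_0$ is blank outside a prefix of length $O(|w|+1)$. The formula $\Phi_{\rm no}$ says that $y_j$ is false whenever $v_j$ is a token for an accepting head letter. Put
$$\varphi_w=\mathsf{EF}\Big(\mathit{total}\wedge[\Phi_{\rm init}]\wedge\mathsf E\big([\Phi_{\rm legal}]\ \mathsf U\ ([\Phi_{\rm legal}]\wedge{\sim}[\Phi_{\rm no}])\big)\Big).$$
This formula is computable from $w$ in polynomial time. We claim that $\mathcal F_m,\langle\emptyset\rangle\models\varphi_w$ iff $M$ accepts $w$.

*Only-if part.* By Lemma 8, there is a path $s_0,\dots,s_k$ of total states with legal sets $Y(s_i)$, along which all points are viable. Moreover, $W(Y(s_0))=\{w_0\}$, and an accepting head letter is possible somewhere in $Y(s_k)$. By Lemma 7, all words in all sets $W(Y(s_i))$ are equivalent to $w_0$. Lemma 6 shows that $M$ accepts.

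*If part.* By Lemma 3, we can reach a state in which $X$ and $Y$ both consist of all total interpretations. For a token $v\in T_j$, consider the one-rule events
$$\mathit{off}(v)=\{\neg z_j\leftarrow\beta(v)\},\qquad \mathit{on}(v)=\{z_j\leftarrow\beta(v)\}.$$
These rules apply only to $v$ and kill nothing. By Lemma 1, after any sequence of such events, $v$ is an answer set iff each occurrence of $\mathit{off}(v)$ is followed by a later $\mathit{on}(v)$. So tokens can be removed and restored one at a time.

First remove all tokens except those of $w_0$. Then follow the steps given by Lemma 6. For each step, restore the $2m$ tokens of the new letter and then remove those of the old letter. During this simulation every position has a firm letter. At most one position has two possible letters, and they are related by a step in their context. So every set of answer sets is legal. In the last one an accepting head letter is possible. By Lemma 8, this path witnesses $\varphi_w$. ∎

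### 4.4 Local belief operators

It remains to see what locality gives without the hypotheses of Theorem 3.

**Theorem 5.**

1. *TempEvo is undecidable for strongly regular frames with an incremental compilation and the 1-local, contracting operator $\mathit{Bel}_E$. One atom and one event suffice.*
2. *For exponentially controlled frames with a $k$-local belief operator, where $k$ is polynomial in $N$, TempEvo is 3-EXPSPACE-complete. Hardness holds for regular incremental frames with $k=1$, one event and unconditional insertion.*

*Proof. Part 1.* Given a Turing machine $M$, take the alphabet $\{a\}$ and the single event $\emptyset$. Compile a state with $t$ events into $(\mathit{KB},Q_1,\dots,Q_t)$. Here $Q_i=\{a\leftarrow\}$ if $M$ halts on the empty input within $i$ steps, and $Q_i=\emptyset$ otherwise. This compilation is incremental and computable in polynomial time. Over one atom, $\mathit{Bel}_E$ is also decidable in polynomial time. The state $\langle\emptyset\rangle$ satisfies $\mathsf{EF}(a\leftarrow)$ iff $M$ halts.

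*Membership, Part 2.* There are doubly exponentially many belief sets, and doubly exponentially many sequences of at most $k$ programs. So there is a triply exponential bound $T$ on the number of $k$-equivalence classes.

A sequence with more than $T$ components has two different nonempty prefixes that are $k$-equivalent, and hence strongly equivalent. Deleting the segment between their ends preserves strong equivalence. Such prefixes can be found by exhaustive search.

Represent $s$ by $\mu(s)$ and a sequence of at most $T$ components that is strongly equivalent to $\mathit{comp}(s)$. After each instruction of the controller, shorten the resulting sequence in this way. Appending the same programs preserves strong equivalence, so the result represents the successor. All of this takes triply exponential space, and Lemma 5 applies.

*Hardness, Part 2.* Let $L$ be a language in 3-EXPSPACE and $w$ an input. Put $C=2^{2^n}$ and $T=2^{C-2}$. Choose $n$, polynomial in $|w|$, so that $w\in L$ is decided in space $T$. Take the atoms $a,b_1,\dots,b_n$, the single event $\emptyset$, and the compilation $(\mathit{KB},E_1,\dots,E_t)$.

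The presence or absence of the $2^n$ rules $a\leftarrow B$, for $B\subseteq\{b_1,\dots,b_n\}$, in a program $Q$ gives the binary digits of a number $\nu(Q)$. This number can be any of $0,\dots,C-1$, and $\nu(\emptyset)=0$. Let $\mathit{Bel}(P_0,\dots,P_t)$ be the set of rules satisfied by $\{a\}$ if

- $\nu(P_t)=0$, $t\ge T$ and $w\in L$; or
- $\nu(P_t)\ge1$ and bit number $\nu(P_t)-1$ of $\min(t,T)$ is 1, counting bits from 0.

Otherwise let it be the set of rules satisfied by $\emptyset$.

Suppose that $(P_0,\dots,P_t)$ and $(P'_0,\dots,P'_{t'})$ are 1-equivalent. One appended program can query any of the bits $0,\dots,C-2$, so $\min(t+1,T)=\min(t'+1,T)$. The two sequences therefore have the same beliefs after every common nonempty extension. Thus $\mathit{Bel}$ is 1-local.

The operator is decidable in polynomial space. Whether $t\ge T$ can be read off the binary length of $t$. The number $\nu(P_t)$ is given by the positions of its nonzero digits, and it needs to be expanded only if it is at most that length. The test $w\in L$ is run only when $t\ge T$, and then space $T$ is linear in the size of the argument.

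So the frame is regular, and it has a controller without memory. The state $\langle\emptyset\rangle$ satisfies $\mathsf{EF}(a\leftarrow)$ iff $w\in L$. ∎

Both constructions satisfy the hypotheses of [5, Theorem 8(1)] and contradict its upper bound, the second by the space hierarchy theorem. The first also contradicts the 2-EXPTIME bound of [5, Theorem 9(1)].

The two examples locate two gaps in the proof of the finite-index result [5, Theorem 3]. Equivalent compilations need not give equivalent states, because the policy may append different programs to them. Also, locality refers to extensions by arbitrary programs, whereas the proof counts only extensions produced by events.

## 5 Related Work and Conclusion

The closest work is [5], from which we take the framework, the logic and canonical forms. Theorem 3 applies canonical forms to incremental compilations, with the memory of the policy made explicit. Theorems 1, 2 and 4 depend on the finer description of update answer sets in Section 3. We know of no earlier determination of the complexity of temporal reasoning in plain frames.

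Slota and Leite [11] condense an update sequence into one program, in a richer language, that behaves in the same way under further updates. Our pairs $(X,Y)$ need not determine the response to a particular update. They determine which responses are possible, which is all that EKBL can observe in $\mathcal F_\infty$. Brewka et al. [2] study the complexity of existential and universal belief queries over the runs of reactive multi-context systems, where change is driven by bridge rules and input streams.

The structure $\mathcal K$ resembles the information states of inquisitive logic, ordered by inclusion. Small witnesses are known in that area as coherence, a notion introduced for dependence logic by Kontinen [8] and studied for inquisitive logic by Ciardelli and Grilletti [3]. Grilletti and Ciardelli [7] prove that inquisitive model checking over explicitly given models is PSPACE-complete, and our PSPACE lower bound follows their use of switches. In our setting the set of interpretations is exponentially large and implicit, and Lemma 3 is what connects it to program updates.

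Lemma 6 is Wrochna's construction [12] at exponential scale. It rests on the observation, from the theory of symmetric computation [10], that deterministic transitions may be treated as undirected. The new parts of the EXPSPACE lower bound are the storage and inspection arguments of Lemmas 7 and 8.

### 5.1 Further work

For dynamic stable models we have proved only the EXPSPACE upper bound. Foundedness is not preserved by updates in that semantics, so Section 3 does not carry over directly, and the complexity with unrestricted events remains open. We also do not know whether TempEvo is decidable for plain frames when events have bounded size and may introduce new atoms. Finally, the rules used in Theorem 4 have long bodies, while a constant bound on body length, together with Theorem 3, gives PSPACE. The complexity for intermediate bounds on body length remains to be determined.

## References

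1. J. J. Alferes, J. A. Leite, L. M. Pereira, H. Przymusinska, and T. C. Przymusinski. Dynamic updates of non-monotonic knowledge bases. *Journal of Logic Programming* 45, 2000.
2. G. Brewka, S. Ellmauthaler, R. Gonçalves, M. Knorr, J. Leite, and J. Pührer. Reactive multi-context systems: Heterogeneous reasoning in dynamic environments. *Artificial Intelligence* 256, 2018. arXiv:1609.03438.
3. I. Ciardelli and G. Grilletti. Coherence in inquisitive first-order logic. *Annals of Pure and Applied Logic* 173, 2022.
4. T. Eiter, M. Fink, G. Sabbatini, and H. Tompits. On properties of update sequences based on causal rejection. *Theory and Practice of Logic Programming* 2, 2002. Numbering as in arXiv:cs/0109006.
5. T. Eiter, M. Fink, G. Sabbatini, and H. Tompits. Reasoning about evolving nonmonotonic knowledge bases. arXiv:cs/0209019, 2002. Journal version in *ACM Transactions on Computational Logic* 6(2), 2005.
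6. M. Gelfond and V. Lifschitz. Classical negation in logic programs and disjunctive databases. *New Generation Computing* 9, 1991.
7. G. Grilletti and I. Ciardelli. Complexity of the model checking problem for inquisitive propositional and modal logic. arXiv:2403.14260, 2024.
8. Jarmo Kontinen. Coherence and computational complexity of quantifier-free dependence logic formulas. *Studia Logica* 101, 2013.
9. O. Kupferman, M. Y. Vardi, and P. Wolper. An automata-theoretic approach to branching-time model checking. *Journal of the ACM* 47(2), 2000.
10. H. R. Lewis and C. H. Papadimitriou. Symmetric space-bounded computation. *Theoretical Computer Science* 19, 1982.
11. M. Slota and J. Leite. On condensing a sequence of updates in answer-set programming. In *Proc. IJCAI 2013*.
12. M. Wrochna. Reconfiguration in bounded bandwidth and tree-depth. *Journal of Computer and System Sciences* 93, 2018. Numbering as in arXiv:1405.0847.
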